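# A Rank Barrier for Random Conic Pursuit on Linear Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Conic Pursuit approaches a semidefinite program (SDP) by repeatedly adding a random positive semidefinite matrix of rank $r$ to a rescaled iterate. We determine how large $r$ must be. Fix any linear constraints. For almost every linear objective whose optimal set is nonempty, bounded, and made up of singular matrices of rank greater than $r$, the objective values converge with probability one to a suboptimal limit. This holds from every feasible start that is not proportional to an optimum, and for every adaptive sampler whose density is bounded above and below, including the original one. If the right-hand sides of the constraints are all positive or all negative, the threshold is exact: an optimum of rank at most $r$ guarantees convergence. For such starts and samplers, the rank one algorithm solves the Max-Cut relaxation of any graph without isolated vertices, and the sparse PCA relaxation of almost every covariance matrix, if and only if the relaxation is tight. It fails almost surely on the triangle.

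## 1 Introduction

Low-rank updates are an attractive way to solve large SDPs, since they preserve positive semidefiniteness (PSDness) without projections. Random Conic Pursuit, introduced by Kleiner, Rahimi and Jordan [13], is among the simplest such methods. It draws a random rank one matrix and moves to the best feasible point in the cone spanned by that matrix and the current iterate.

The convergence analysis in [13] concerns problems whose only constraint is PSDness. Its authors left the constrained case open. They remarked that certain constraint sets might trap the iterates, and that samples of higher rank might help. This raises two questions: how common is trapping, and what rank prevents it?

In this work, we answer both for linear SDPs over symmetric $d\times d$ matrices, $d\ge2$:

$$\min_{X\succeq0}\ f(X)=\langle C,X\rangle\quad\text{s.t.}\quad\langle A_j,X\rangle\le b_j,\qquad j=1\dots k. \tag{1}$$

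We assume throughout that the optimal set is nonempty and bounded, and that no nonnegative multiple of the feasible starting point is optimal. With samples of rank $r$, the obstruction is the condition

$$\text{every optimal solution is singular and has rank greater than } r. \tag{H}$$

Singularity is a mild requirement. If (1) has a positive definite optimum, then deleting the PSD constraint leaves a linear program with the same value.

Our main result, Theorem 2, holds for every constraint system and almost every $C$ satisfying (H). It says that the algorithm fails with probability one under any sampler whose density is bounded above and below. Strictly feasible starts, starts arbitrarily close to the optimum, and samplers that know the optimum are all covered.

When the $b_j$ are all positive or all negative, we prove more. An optimum of rank at most $r$ suffices for convergence, and an explicit test certifies failure on individual problems (Theorem 1). Failure for almost every $C$ satisfying (H) also persists when the regularization in the original sampler tends to zero (Theorem 3).

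For such constraints, then, the rank one algorithm solves a generic SDP with singular optimum only if plain random search over rank one matrices would solve it as well.

## 2 Random Conic Pursuit

Let $\Omega$ be the Frobenius unit sphere in $\mathbb R^{d\times r}$, with uniform probability measure $\mu$. For $V\in\Omega$ we always write $Y=VV'$, so that $\operatorname{tr}Y=1$, and we regard functions of $Y$ as functions on $\Omega$. Normalizing the samples does not affect the algorithm. The method of [13] is the case $r=1$ of the following.

> **Algorithm 1: Random Conic Pursuit with rank $r$ samples**
>
> **Input:** a problem of the form (1) and a feasible $X_0$.
>
> **For** $t=1,2,\dots$
> 1. Draw $V_t\in\Omega$ from a law that may depend on the problem and on the past.
> 2. Choose $\alpha_t,\beta_t\ge0$ to minimize $f(\alpha_tY_t+\beta_tX_{t-1})$ subject to the constraints of (1).
> 3. Set $X_t=\alpha_tY_t+\beta_tX_{t-1}$.

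Any measurable choice of minimizer is permitted. Write $f^*$ for the optimal value. The algorithm *succeeds* if $f(X_t)\to f^*$ almost surely, and *fails* if $\lim f(X_t)>f^*$ almost surely.

**Samplers.** A sampler is *exploring* if, given the past, $V_t$ has a density with respect to $\mu$ that is at least some fixed $c_0>0$. It is *diffuse* if the density is also at most $1/c_0$. The Gaussian scheme of [13] draws columns from $\mathcal N(0,\Sigma)$, where $\Sigma=(1-\kappa)X+\kappa I$, $X$ is a previous iterate, and $\kappa\in(0,1)$ is fixed. With independent columns, the normalized sample has density $\det(\Sigma)^{-r/2}(\operatorname{tr}V'\Sigma^{-1}V)^{-dr/2}$. The iterates are bounded, so this scheme is diffuse.

**Objectives.** Call $C$ *admissible* if its optimal set is nonempty and bounded. Equivalently, $f$ is positive on all nonzero recession directions of the feasible set. Feasible sublevel sets are then compact. The admissible $C$ form an open convex set, on which $f^*$ is a finite concave function of $C$. "Almost every" refers to Lebesgue measure on this set.

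**Constraints.** Rescale so that $b_j\in\{-1,0,1\}$. The constraints are *one-signed* if all $b_j=1$ or all $b_j=-1$. When $f^*\ne0$, put

$$\sigma=-\operatorname{sign}f^*,\qquad J=\{j:b_j=\sigma\}.$$

The set $J$ is nonempty, since otherwise rescaling an optimum would improve it.

For one-signed constraints, if $0$ is not optimal then $f^*\neq0$ and $J=\{1,\dots,k\}$. Indeed, if all $b_j=1$, then $0$ is feasible, so $f^*<0$. If all $b_j=-1$, then an optimum stays feasible when scaled up, so admissibility forces $f^*>0$.

**Ties.** For $j\in J$ and nonempty $S\subseteq J$, define

$$\ell_j^\varphi(W)=-\langle C+|\varphi|A_j,W\rangle,\qquad \ell_j^*=\ell_j^{f^*},\qquad h_S(V)=\min_{j\in S}\ell_j^*(Y). \tag{2}$$

A set $K\subseteq\Omega$ is *tied* if some $h_S$ attains its maximum over $K$ and that maximum is zero. Informally, a tie is a coincidence between $f^*$ and the value of a rank-constrained problem that keeps only some of the constraints.

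Theorem 1 below gives the following test for one-signed constraints and exploring samplers. *The algorithm succeeds if some optimum has rank at most $r$. It fails if (H) holds and $\Omega$ is not tied, and the latter condition holds for almost every $C$ satisfying (H).*

The mechanism is as follows. To approach a singular optimum, the algorithm must dilute its early samples, so its relative step sizes must have an infinite sum. In the absence of ties, however, any slack that permits a long step also lets another sample achieve a proportional decrease in $f$. The total decrease is finite, and hence so is the sum of the steps.

## 3 Applications and Examples

Throughout this section the sampler is exploring.

### 3.1 Max-Cut

Let $L$ be the Laplacian of a graph with positive edge weights and no isolated vertices. Consider

$$\max_{X\succeq0}\ \tfrac14\langle L,X\rangle\quad\text{s.t.}\quad X_{jj}\le1,\qquad j=1\dots d. \tag{3}$$

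Since $L_{jj}>0$, every optimum has unit diagonal. Thus (3) is the Goemans–Williamson relaxation [9], in the inequality form that Random Conic Pursuit requires.

**Corollary 1.** *For every such graph, Algorithm 1 succeeds on (3) if some optimum has rank at most $r$, and fails otherwise. For $r=1$, it succeeds if and only if the value of (3) equals the maximum cut.*

*Proof.* No optimum is positive definite, since one could then decrease $X_{ij}$ on an edge. It remains to rule out ties when no optimum has rank at most $r$. Here $\ell_j^*(Y)=\frac14\langle L,Y\rangle-|f^*|Y_{jj}$.

If $S$ omits a vertex $i$, then $Y=e_ie_i'$ gives $h_S=L_{ii}/4>0$. If $S$ contains every vertex and $h_S(V)\ge0$, then $Y/\max_jY_{jj}$ is an optimum of rank at most $r$, a contradiction. So $\Omega$ is not tied.

Finally, the rank one PSD matrices with unit diagonal are exactly the cuts. □

For the triangle, (3) has value $9/4$ and the maximum cut is $2$. The original algorithm therefore fails on this $3\times3$ problem from every positive definite feasible start.

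### 3.2 Sparse PCA

One of the applications in [13] is the following relaxation [5], where $\rho>0$ is fixed:

$$\min_{X\succeq0}\ \rho\sum_{i,j}|X_{ij}|-\langle A,X\rangle\quad\text{s.t.}\quad\operatorname{tr}X=1. \tag{4}$$

The algorithm is run directly on this nonsmooth objective.

**Corollary 2.** *For almost every symmetric $A$, Random Conic Pursuit from a nonoptimal start succeeds on (4) if some optimum has rank at most $r$, and fails otherwise.*

*Proof.* Let $E_j$ range over the symmetric sign matrices. Take $\lambda>\|A\|_2$, and set $A_j=\rho E_j-A+\lambda I$ and $g(X)=\max_j\langle A_j,X\rangle$. Consider (1) with these $A_j$, with $b_j=1$, and with $C=-I$. In this problem and in (4), each step selects the ray of the current cone that minimizes $g/\operatorname{tr}$. Hence $X\mapsto X/g(X)$ carries runs and optima of (4) to runs and optima of a one-signed problem.

Suppose that no optimum has rank at most $r$. Then $|A_{ij}|>\rho$ for some $i\ne j$, since otherwise some $e_ie_i'$ would be optimal. Perturbing that entry improves any positive definite feasible point, so (H) holds.

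Let $v(A)$ be the value of (4), so that $|f^*|=1/(v(A)+\lambda)$. By (2), a tie on $\Omega$ means that, for some $S$,

$$v(A)=v_S(A):=\min_{V\in\Omega}\max_{j\in S}\langle\rho E_j-A,Y\rangle .$$

Both functions are finite and concave. At almost every point where they agree, they are therefore differentiable with the same gradient (see Section 4.2). These gradients are $-X^*$ and $-Y$, where $X^*$ and $Y$ are the respective minimizers. This would make $X^*$ an optimum of rank at most $r$. □

Failure occurs on a set of covariance matrices of positive measure, already for $d=4$ and $r=1$. Take $\rho=1$ and

$$A=2I+\tfrac54M\succ0,\qquad M=\begin{pmatrix}0&H\\H&0\end{pmatrix},\qquad H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

Since $M^2=2I$, the matrix $(I+M/\sqrt2)/4$ is feasible, and its value is $-1-\sqrt2/4<-5/4$. For a unit vector $x$, let $p$ and $s$ be the $\ell_1$ norms of its two halves. The value of $xx'$ is at least

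$$(p+s)^2-2-\tfrac52ps\ \ge\ \tfrac34(p^2+s^2)-2\ \ge\ -\tfrac54 .$$

So no optimum has rank one, and by continuity the same is true for all nearby $A$.

### 3.3 The Rank Needed for $k$ Constraints

Every extreme point of the feasible set of (1) has a rank $s$ satisfying $s(s+1)/2\le k$ [2, 16]. This bound gives exactly the worst-case sampling rank.

**Corollary 3.** *Let $d\ge r+2$ and $k_0=(r+1)(r+2)/2$. If $k<k_0$, Algorithm 1 succeeds on every one-signed problem. If $k\ge k_0$, there are one-signed constraints for which it fails on almost every objective in a nonempty open set.*

*Proof.* The optimal set contains an extreme point of the feasible set, which gives the first claim.

For the second, we may take $k=k_0$, since constraints can be repeated. Choose a basis $Q_1,\dots,Q_k$ of the symmetric matrices of order $r+1$, consisting of positive definite matrices of trace one. In the corresponding block form, put

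$$A_j=\operatorname{diag}(Q_j,I),\qquad b_j=1,\qquad C=\operatorname{diag}(0,I)-\sum_jA_j.$$

The feasible set is compact, and on it $f\ge-k$, with equality exactly at $\operatorname{diag}(I,0)$. For nearby objectives, all optima therefore have rank at least $r+1$. For almost all of these objectives the optimum is unique (Lemma 5). It is then extreme, so its rank is exactly $r+1<d$, and (H) holds. □

### 3.4 An Exceptional Objective

Condition (H) alone does not force failure. Let $d=3$, $r=1$, and $z(X)=(X_{11}-X_{22},\,2X_{12})$. Consider the one-signed problem

$$\min_{X\succeq0}\ -(X_{11}+X_{22})\quad\text{s.t.}\quad\operatorname{tr}X\le1,\quad\|z(X)\|_\infty\le\tfrac12 .$$

Its value is $-1$, and every optimum has $X_{33}=0$. A rank one optimum would have $\|z\|_2=1$, which is infeasible. So (H) holds.

Now let $X$ be feasible and nonoptimal. Choose a unit $x\in\operatorname{span}(e_1,e_2)$ with $z(xx')$ pointing opposite to $z(X)$, or arbitrarily if $z(X)=0$. For small $a>0$, the matrix $(1-a)X+axx'$ is feasible and better than $X$. By Lemma 1 below, the algorithm succeeds. Thus "almost every" cannot be replaced by "every" in Theorem 2.

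## 4 Analysis

For feasible $X$, the *gain* $G_X(V)$ is the decrease in $f$ produced by one iteration from $X$ with sample $V$. The positive results need only the following observation.

**Lemma 1.** *Let the constraints be one-signed and the sampler exploring. If every nonoptimal feasible $X$ has $G_X(V)>0$ for some $V$, then Algorithm 1 succeeds.*

*Proof.* Suppose $\alpha Y+\beta X$ is feasible and better than $X$. Multiplying $(\alpha,\beta)$ by a suitable factor near one makes all $k$ constraints strict and retains an improvement. The same coefficients then give a fixed improvement on a neighborhood of $(X,V)$.

By compactness, for each $\epsilon>0$, the integral $\int G_X\,d\mu$ is bounded away from zero on the feasible $X$ with $f^*+\epsilon\le f(X)\le f(X_0)$. The total gain is bounded, so the expected number of iterations spent in this set is finite. □

### 4.1 Step Length and Gain

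In this subsection we assume (H) and $f^*\neq0$. Let $U$ be the sum of the ranges of the optimal solutions. By convexity, $U$ is the range of a single optimum, so the projector $P$ onto $U^\perp$ is nonzero.

Let $\mathcal L_\delta$ be the set of feasible $X$ with $f(X)\le f^*+\delta$. There are $\delta\in(0,|f^*|)$ and $\beta_0>0$ such that, for all $V\in\Omega$ and $\alpha,\beta\ge0$,

$$X\in\mathcal L_\delta\ \text{ and }\ \alpha Y+\beta X\in\mathcal L_\delta\quad\Longrightarrow\quad\beta\ge\beta_0. \tag{5}$$

Otherwise, letting $\delta,\beta\to0$ would exhibit an optimum as a limit of matrices $\alpha Y$ of rank at most $r$. Property (5) survives any decrease of $\delta$. The compact set $\mathcal L_\delta$ omits $0$, so traces on it lie in an interval $[\theta_0,\theta_1]$ with $\theta_0>0$.

We first eliminate the rescaling from the two-variable subproblem. Let $\mathcal Q$ be the family of linear functions

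$$q_{ij}(W)=-\langle A_i+|b_i|A_j,W\rangle,\qquad i\notin J,\ j\in J.$$

This family is empty in the one-signed case. Given $X\in\mathcal L_\delta$ with $\varphi=f(X)$, and given $V\in\Omega$, call $a\ge0$ *allowed* if $W=X+aY$ satisfies

$$q(W)\ge0\quad(q\in\mathcal Q),\qquad \ell_j^\varphi(W)\ge0\quad(j\in J).$$

**Lemma 2.** *If a positive multiple of $W=X+aY$ is feasible with value at most $\varphi$, then $a$ is allowed. In particular, $0$ is allowed. Conversely, if $a$ is allowed, then $a\le\theta_1/\beta_0$ and*

$$G_X(V)\ge\beta_0\min_{j\in J}\ell_j^\varphi(W).$$

*Proof.* We have $|\varphi|\sigma=-\varphi$, and $b_i=-|b_i|\sigma$ for $i\notin J$. On a feasible point of value at most $\varphi$, these identities give $\ell_j^\varphi\ge-\varphi-|\varphi|\sigma=0$ and $q_{ij}\ge-b_i-|b_i|\sigma=0$. The first claim follows by homogeneity.

For the converse, put $\tau=\sigma\max_{j\in J}\langle A_j,W\rangle$. Then $\langle A_i,W\rangle\le\tau b_i$ for every $i$. For $i\in J$ this holds by definition, and for $i\notin J$ it is the inequality $q_{ij}(W)\ge0$ at the maximizing $j$. Moreover,

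$$\tau\varphi-f(W)=\min_{j\in J}\ell_j^\varphi(W)\ge0 .$$

If $\tau\le0$, then $W-\tau X$ would be a nonzero recession direction with $f\le0$, contrary to admissibility. So $\tau>0$ and $W/\tau\in\mathcal L_\delta$. By (5), $1/\tau\ge\beta_0$. The two bounds now follow from $a/\tau\le\theta_1$ and $G_X(V)\ge\varphi-f(W)/\tau$. □

Define the *reach* $R_X(V)$ to be the largest allowed $a$. The next lemma converts the reach of one sample into the gain of another. Fix $B\ge1$ bounding $|\ell_j^\varphi|$ on $\Omega$ for all $j\in J$ and $\varphi\in[f^*,f^*+\delta]$.

**Lemma 3.** *Let $X\in\mathcal L_\delta$, $\varphi=f(X)$, and $0<\epsilon\le1$. Suppose that $V,\tilde V\in\Omega$ satisfy:*

1. *for each $j\in J$, either $\ell_j^\varphi(Y)\le-\epsilon$ or $\ell_j^\varphi(\tilde Y)\ge\epsilon$;*
2. *for each $q\in\mathcal Q$, $\ \epsilon\,q(\tilde Y)\ge\min(q(Y),0)$.*

*Then $G_X(\tilde V)\ge\gamma R_X(V)$, where $\gamma=\beta_0\epsilon^2/(2B)$.*

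*Proof.* Put $a=R_X(V)$ and $\tilde a=\epsilon a/(2B)$. Since $0$ and $a$ are allowed for $V$, condition 2 gives

$$q(X+\tilde a\tilde Y)\ \ge\ q(X)+a\min(q(Y),0)\ \ge\ 0 .$$

If $\ell_j^\varphi(Y)\le-\epsilon$, then $\ell_j^\varphi(X)\ge\epsilon a$, and so $\ell_j^\varphi(X+\tilde a\tilde Y)\ge\epsilon a-\tilde aB=\epsilon a/2$. Otherwise $\ell_j^\varphi(\tilde Y)\ge\epsilon$, and so $\ell_j^\varphi(X+\tilde a\tilde Y)\ge\epsilon\tilde a$. Both bounds are at least $\epsilon^2a/(2B)$. Thus $\tilde a$ is allowed for $\tilde V$, and Lemma 2 applies. □

Write $\mathbb E_t$ for expectation over $V_t$ given the past.

**Lemma 4.** *Suppose that each $V_t$ has a density given the past. Suppose also that there is $c>0$ such that, whenever $X=X_{t-1}\in\mathcal L_\delta$,*

$$\mathbb E_t\,G_X(V_t)\ \ge\ c\,\mathbb E_t\big[R_X(V_t)\,\mathbf 1\{\langle P,Y_t\rangle\le c\}\big]. \tag{6}$$

*Then Algorithm 1 fails.*

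*Proof.* Let $T$ be the first time at which $X_T\in\mathcal L_\delta$. Outcomes with $T=\infty$ have a suboptimal limit. For $t>T$, (5) and Lemma 2 give

$$X_t=\beta_t(X_{t-1}+a_tY_t),\qquad a_t=\alpha_t/\beta_t\le R_{X_{t-1}}(V_t).$$

Let $\mathcal T=\{t>T:\langle P,Y_t\rangle\le c\}$. The gains after time $T$ sum to at most $\delta$, so (6) yields $\mathbb E\sum_{t\in\mathcal T}a_t\le\delta/c$. Hence this sum is almost surely finite. Also, almost surely $\langle P,Y_t\rangle>0$ for every $t$.

Consider an outcome with both properties, and suppose that $f(X_t)\to f^*$. Every limit point of the iterates is optimal, so $m_t:=\langle P,X_t\rangle/\operatorname{tr}X_t\to0$. For $t>T$,

$$m_t=\frac{m_{t-1}\operatorname{tr}X_{t-1}+a_t\langle P,Y_t\rangle}{\operatorname{tr}X_{t-1}+a_t}.$$

For large $t$ we have $m_{t-1}\le c$. Then $m_t\ge m_{t-1}$ if $t\notin\mathcal T$, and $m_t\ge e^{-a_t/\theta_0}m_{t-1}$ if $t\in\mathcal T$. These factors have a positive product, so $m_t\to0$ forces $m_t=0$ for all large $t$.

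But $X_t$ is a nonnegative combination of $X_0,Y_1,\dots,Y_t$, and every $\langle P,Y_i\rangle$ is positive. So $X_t$ is a multiple of $X_0$ for all large $t$. In the limit, a nonnegative multiple of $X_0$ is optimal, which we excluded. □

The same proof applies if the algorithm moves only a fixed positive fraction of the way to the subproblem's minimizer. The gain is multiplied by that fraction, and $a_t$ is still at most the reach. Damping therefore avoids none of the failures in Theorems 1–3.

### 4.2 Ties Are Rare

We use a standard fact [8, §3.1]: a locally Lipschitz function is differentiable almost everywhere, and its gradient vanishes at almost every point of its zero set.

**Lemma 5.** *Fix the constraints and a nonempty set $K\subseteq\Omega$. For almost every admissible $C$, the optimum is unique, and if its rank exceeds $r$, then $f^*\ne0$ and $K$ is not tied.*

*Proof.* Every optimum is a supergradient of the concave function $f^*(C)$. So for almost every $C$ there is a unique optimum $X^*=\nabla f^*(C)$. At almost every $C$ with $f^*(C)=0$, this optimum is $0$.

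Fix $\sigma\in\{-1,1\}$ and a nonempty $S\subseteq\{j:b_j=\sigma\}$. Put $\eta_S(V)=\sigma\max_{j\in S}\langle A_j,Y\rangle$, which does not depend on $C$. Whenever $\sigma=-\operatorname{sign}f^*(C)$,

$$h_S(V)=f^*(C)\,\eta_S(V)-\langle C,Y\rangle. \tag{7}$$

For all admissible $C$, let $F(C)$ be the supremum of the right side over $V\in K$. The function $F$ is locally Lipschitz.

At a tie for $S$, we have $F(C)=0$, with the supremum attained at some $V$. Outside a null set, $f^*$ is differentiable there and $\nabla F(C)=0$. For this $V$, the right side of (7) is a function of the objective that lies below $F$ and touches it at $C$. Its gradient therefore vanishes, that is, $\eta_S(V)X^*=Y$. Since $Y\neq0$, the rank of $X^*$ is at most $r$. There are only finitely many pairs $(\sigma,S)$. □

### 4.3 One-Signed Constraints

**Theorem 1.** *Let the constraints be one-signed and the sampler exploring.*

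1. *If some optimum has rank at most $r$, Algorithm 1 succeeds.*
2. *If (H) holds and $\Omega$ is not tied, Algorithm 1 fails.*
3. *For almost every admissible $C$ satisfying (H), $\Omega$ is not tied.*

*Proof.* An optimum of rank at most $r$ has the form $\alpha Y$, so part 1 follows from Lemma 1. Part 3 follows from Lemma 5.

For part 2, take $K=\Omega$. For later use, we also allow $K=\Omega_U:=\{V\in\Omega:PV=0\}$. Suppose that $K$ is not tied. Since $K$ is compact, there is $\epsilon\in(0,1]$ with $|\max_Kh_S|\ge3\epsilon$ for every nonempty $S$.

Decrease $\delta$ so that $|\ell_j^\varphi-\ell_j^*|\le\epsilon/2$ on $\Omega$ for all $\varphi\in[f^*,f^*+\delta]$. Since $\langle P,Y\rangle=\|PV\|_F^2$, there is $c_1>0$ with the following property: whenever $\langle P,Y\rangle\le c_1$, some $\bar V\in K$ satisfies $|\ell_j^*(Y)-\ell_j^*(\bar Y)|\le\epsilon/2$ for all $j$.

Fix such a $V$ and any $X\in\mathcal L_\delta$, and put $\varphi=f(X)$ and $S=\{j:\ell_j^\varphi(Y)>-\epsilon\}$. If $S$ is nonempty, then $h_S(\bar V)>-2\epsilon$, which forces $\max_Kh_S\ge3\epsilon$. Thus the open set

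$$O_S=\{\tilde V\in\Omega:h_S(\tilde V)>2\epsilon\}$$

meets $K$. For empty $S$, set $O_S=\Omega$. Since $\mathcal Q$ is empty, Lemma 3 gives $G_X(\tilde V)\ge\gamma R_X(V)$ for every $\tilde V\in O_S$.

Suppose that, whenever $X=X_{t-1}\in\mathcal L_\delta$, each $O_S$ that meets $K$ has sampling probability at least some fixed $p>0$. Then

$$\mathbb E_t\,G_X(V_t)\ \ge\ p\gamma\,\sup\{R_X(V):\langle P,Y\rangle\le c_1\}, \tag{8}$$

which implies (6). An exploring sampler has this property, because there are finitely many sets $O_S$. Lemma 4 completes the proof. □

### 4.4 Arbitrary Linear Constraints

For general constraints, the samples that permit a step may have very small probability and may concentrate near singularities of the sets $\{q=0\}$. We must compare them with a set of good samples of comparable measure.

We do so using Hironaka's resolution of singularities [11], in its standard real-analytic form (see [1]). Applied to the compact manifold $\Omega$, of dimension $n=dr-1$, it reads as follows.

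> Given finitely many real-analytic functions on $\Omega$, none identically zero, there are finitely many analytic maps $\pi:(-2,2)^n\to\Omega$ with these properties. The sets $\pi([-1,1]^n)$ cover $\Omega$. Each $\pi$ is injective off the coordinate hyperplanes. The Jacobian of $\pi$, and the composition of each given function with $\pi$, are each a monomial times a nowhere vanishing analytic function.

**Theorem 2.** *Fix any linear constraints. For almost every admissible $C$ satisfying (H), Algorithm 1 fails with every diffuse sampler and from every feasible start that has no optimal nonnegative multiple.*

*Proof.* The family $\mathcal Q$ depends on $C$ only through $\sigma$. For each of the two values of $\sigma$, apply resolution to the members of $\mathcal Q$ that are not identically zero on $\Omega$. The remaining members satisfy condition 2 of Lemma 3 trivially.

Split $[-1,1]^n$ into $3^n$ cells according to the signs ($-$, $0$, $+$) of the coordinates. Call the images of these cells under the maps $\pi$ *pieces*. There are finitely many pieces, and they do not depend on $C$. By Lemma 5, we may assume that $f^*\ne0$ and that no piece is tied.

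Fix a map $\pi$ and a point $u\in[-1,1]^n$, and let $S=\{j\in J:\ell_j^*(\pi(u))\ge0\}$. There is a point $\tilde u$ in the cell of $u$ such that $\ell_j^*(\pi(\tilde u))>0$ for all $j\in S$. This is vacuous if $S$ is empty. If $S$ is nonempty and there were no such point, then $h_S$ would attain the maximum value zero on this piece at $\pi(u)$, giving a tie.

Since $u$ and $\tilde u$ have the same signs, $\tilde u=\Lambda u$ for a positive diagonal matrix $\Lambda$. Composition with $\Lambda$ multiplies each monomial by a positive constant. A nowhere vanishing analytic function has constant sign on the cube. Let $w$ be the absolute Jacobian of $\pi$ with respect to $\mu$. It follows that there are $\epsilon\in(0,1]$ and a compact neighborhood $N$ of $u$, with $N,\Lambda N\subset(-2,2)^n$, such that for all $z\in N$:

- $\ell_j^*(\pi(z))\le-2\epsilon$ for $j\in J\setminus S$;
- $\ell_j^*(\pi(\Lambda z))\ge2\epsilon$ for $j\in S$;
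- $q(\pi(\Lambda z))=\lambda_q(z)\,q(\pi(z))$ with $0<\lambda_q(z)\le1/\epsilon$, for each $q\in\mathcal Q$;
- $w(\Lambda z)\ge\epsilon\,w(z)$.

Take $\delta$ small enough that $|\ell_j^\varphi-\ell_j^*|\le\epsilon$ on $\Omega$ for $\varphi\in[f^*,f^*+\delta]$. The first three properties then verify the conditions of Lemma 3 for $V=\pi(z)$ and $\tilde V=\pi(\Lambda z)$, at every $X\in\mathcal L_\delta$. Since $\pi$ is injective off a null set, the fourth property and a change of variables give

$$\gamma\int_{\pi(N)}R_X\,d\mu\ \le\ \int_NG_X(\pi(\Lambda z))\,w(z)\,dz\ \le\ \frac1{\epsilon\det\Lambda}\int_\Omega G_X\,d\mu .$$

Finitely many neighborhoods $N$ cover each of the finitely many cubes. Take the smallest of their values of $\delta$ and add the inequalities. This yields a constant $\Gamma$ such that

$$\int_\Omega R_X\,d\mu\ \le\ \Gamma\int_\Omega G_X\,d\mu\qquad\text{for all }X\in\mathcal L_\delta .$$

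A diffuse sampler therefore satisfies (6) with $c=c_0^2/\Gamma$, and Lemma 4 applies. □

### 4.5 Vanishing Regularization

The term $\kappa I$ prevents the Gaussian scheme from concentrating on the range of the optimum. One might hope to restore convergence by letting $\kappa$ decrease. For one-signed constraints and generic objectives, no schedule does so.

**Theorem 3.** *Fix one-signed constraints. For almost every admissible $C$ satisfying (H), Algorithm 1 fails when $V_t$ is a normalized matrix with independent $\mathcal N(0,(1-\kappa_t)X_{t-1}+\kappa_tI)$ columns. Here $\kappa_t\in(0,1)$ may depend arbitrarily on the past.*

*Proof.* We may assume that the optimum $X^*$ is unique. Suppose first that $\Omega_U$ is not tied, and run the proof of Theorem 1 with $K=\Omega_U$.

Consider a set $O_S$ that meets $K$. The probability that a Gaussian matrix lies in the open cone over $O_S$ is lower semicontinuous in its column covariance $\Sigma\succeq0$. It is positive on the compact segment joining $X^*$ to $I$, since the range of every covariance there contains $U$. It is therefore bounded away from zero on a neighborhood of that segment. For small $\delta$, the sampling covariance lies in this neighborhood whenever $X_{t-1}\in\mathcal L_\delta$. So (8) holds, and the algorithm fails.

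It remains to show that $\Omega_U$ is almost never tied. Lemma 5 does not apply, because $U$ depends on $C$. We count dimensions instead.

Let $\mathcal G$ be the set of pairs $(X,C)$ with $X$ optimal for $C$. On $\mathcal G$ the map $(X,C)\mapsto X-C$ is injective, because $X$ is the projection of $X-C$ onto the feasible set. Hence the semialgebraic set $\mathcal G$ has dimension at most $d(d+1)/2$.

Let $\mathcal B\subseteq\mathcal G$ consist of the pairs for which $X$ is the unique optimum, (H) holds, and $\Omega_U$ is tied, where $U=\operatorname{range}X$. This set is also semialgebraic. Fix an $X$ with nonempty fiber $\mathcal B_X$. The fiber $\mathcal G_X$ is a convex cone, and its span $\mathcal V$ contains $A_j$ for every constraint active at $X$. By (7), each $C\in\mathcal B_X$ is a zero of one of the semialgebraic functions

$$\psi_S(C)=\max_{V\in\Omega_U}\langle C,\ \eta_S(V)X-Y\rangle .$$

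Suppose that $\dim\mathcal B_X=\dim\mathcal V$. Then some $\psi_S$ vanishes on a nonempty subset of $\mathcal B_X$ that is open in $\mathcal V$. Choose $C$ in this subset and a maximizing $V$, and put $\Delta=\eta_S(V)X-Y$. The linear function $\langle\cdot,\Delta\rangle$ on $\mathcal V$ has a local maximum at $C$, so $\Delta\perp\mathcal V$. Also $\Delta\ne0$, because $\operatorname{rank}X>r$, and the range of $\Delta$ lies in $U$. Thus $X\pm s\Delta$ are feasible and optimal for small $s>0$, contradicting uniqueness.

Every nonempty fiber of $\mathcal B$ therefore has smaller dimension than the corresponding fiber of $\mathcal G$. Semialgebraic sets obey the fiber formula [6, Ch. 4]

$$\dim\mathcal B=\max_i\big(i+\dim\{X:\dim\mathcal B_X=i\}\big),$$

so $\dim\mathcal B<\dim\mathcal G\le d(d+1)/2$. Projection does not increase dimension. The objectives that occur in $\mathcal B$ thus form a null set. □

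## 5 Related Work

The closest earlier work is the discussion in Section 4 of [13], which raises the possibility of trapping without an example. We know of no published result that settles it. Those authors report useful progress on problems with rank one solutions, a case their analysis identifies as difficult. This is consistent with our results, which do not predict failure in that case.

Convergence of feasible direction methods to nonoptimal points is a classical phenomenon [18]. For SDPs, Muramatsu [14] and Muramatsu and Vanderbei [15] constructed particular problems on which affine scaling methods can converge to nonoptimal points. Huang and Zhang [12] study nonconvergence of another randomized method, probabilistic direct search. Theorem 2 differs from the SDP examples in scope: it covers every constraint system, almost every objective satisfying (H), and every nontrivial start.

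The idea behind the second half of Lemma 4, that steps must have an infinite sum to remove weight lying off the optimal face, comes from the analysis of the Frank–Wolfe method by Canon and Cullum [4]. There it leads to slow convergence. Here the comparison between reach and gain makes the sum finite, which prevents convergence altogether. Rank one updates alone are not the obstacle, as Hazan's method [10] shows by handling constraints other than the trace through a penalty.

The threshold in Corollary 3 is the bound of Barvinok [2] and Pataki [16]. Essentially the same threshold governs the worst-case absence of spurious solutions in smooth Burer–Monteiro factorizations with generic costs [3, 17]. In that setting, spurious solutions can exist even when the optimum has rank one [17]. For one-signed Random Conic Pursuit, the rank of a singular optimum decides almost every instance individually.

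Our genericity arguments use standard tools. In particular, counting dimensions in the graph of a normal cone map, as in Theorem 3, follows work on generic semialgebraic optimization [7].

## 6 Conclusion

We have shown that on generic linear SDPs with singular optima, Random Conic Pursuit with a diffuse sampler needs samples whose rank is at least that of the optimum. For one-signed constraints that rank also suffices. A convergence guarantee for the rank one algorithm therefore cannot extend to constrained SDPs in general, at any rate, even with three linear constraints in dimension three. Our results do not quantify the limiting error, which may be small in applications. They also leave open the behavior under nonlinear constraints.
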